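# Worst-case false discovery rate of large-scale cross-covariance testing with applications to correlation and functional networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance networks are often estimated by applying the Benjamini–Hochberg (BH) rule to all $p(p-1)/2$ pairs of variables. The known guarantees limit the dependence among the tests. We study the Hilbert–Schmidt procedure of Fang, Jiang and Qiao (2024), which is BH with a standard safeguard against very few rejections, under arbitrary cross-covariances. The data are $n$ Gaussian samples with polynomially bounded marginal eigenvalues, and $p\to\infty$ at most polynomially in $n$. We determine the asymptotic worst-case false discovery rate (FDR) as the nominal level $\alpha$ tends to zero. For scalar variables it is $\alpha[1+\{\log(1/\alpha)\}^{-1/2+o(1)}]$. Exact control therefore fails for correlation networks at small levels, but the inflation factor tends to one, unlike that of general Gaussian tests. For curves it is $\{1/2+o(1)\}\alpha\log(1/\alpha)$, and two principal components per curve suffice to attain this. In both cases it is at most $\alpha\{4+\frac12\log(1/\alpha)\}$ for every $\alpha\le1/2$.

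## 1 Introduction

In neuroimaging and genomics, a network is commonly drawn by testing every pair of variables for zero covariance. With $n$ independent copies of random curves $X_1,\dots,X_p$, the hypotheses are
$$H_{0,jk}:\ \Sigma_{jk}=0,\qquad \Sigma_{jk}(u,v)=\mathrm{Cov}\{X_j(u),X_k(v)\},\qquad 1\le j<k\le p .$$
Fang, Jiang and Qiao (2024) proposed a multiple testing procedure for this problem. Their FDR guarantee, for sub-Gaussian curves, assumes that the correlations of the transformed statistics stay away from one and that each statistic has few strongly correlated partners. Cai and Liu (2016) use conditions of the same kind for scalars. These conditions exclude large, tightly coupled modules, which are often what a network study is looking for.

It has recently become clear that dependence can harm BH even for Gaussian statistics. Dobriban (2026) showed that it can exceed its level for two-sided Gaussian tests, and Lei (2026) showed that the ratio $\mathrm{FDR}/\alpha$ is unbounded. Their examples choose the means and the correlations of the statistics separately. In a covariance network this is impossible, because one covariance structure determines both which hypotheses are false and how the tests depend on each other. We ask how much protection this gives.

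For Gaussian data, under Conditions 1 and 2 below, we make three contributions.

- For scalar variables, the worst-case inflation factor over all covariance matrices is bounded, and it tends to one as $\alpha\to0$. Dense networks, pervasive factors and arbitrarily weak edges are all allowed.
- This factor nevertheless exceeds one at every sufficiently small level. We identify the order of the excess up to a power of $\log\log(1/\alpha)$.
- For curves the factor is $\frac12\log(1/\alpha)+O\{\log\log(1/\alpha)\}$. Passing from scalars to the fully functional statistic thus changes the order of the worst-case FDR.

BH (Benjamini and Hochberg, 1995) is valid under positive regression dependence, and under any dependence after a correction of order $\log p$ (Benjamini and Yekutieli, 2001). The first result does not cover two-sided correlation tests; see Achard, Borgnat and Gannaz (2020). Su (2018) obtained bounds of order $\alpha\log(1/\alpha)$ from assumptions on the null p-values alone, and Wei (2026) treats general Gaussian nulls. Our lower bounds borrow two ideas. Making the BH threshold follow a null p-value goes back to Guo and Rao (2008) and Su (2018). Doing so with non-null statistics that move against a null statistic is due to Dobriban (2026) and Lei (2026). Here such statistics are too few to move the threshold directly, so we place the rest of the network at a critical point.

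Section 2 sets up the procedure, Section 3 states the main results, and Section 4 discusses their scope. Proofs are in the Supplementary Material.

Throughout, $Q=p(p-1)/2$, pairs are written $e=\{j,k\}$ or $f=\{l,m\}$, and $\mathcal H_0$ is the set of null pairs. The *mass* of a set $\mathcal A$ of pairs is $\mathfrak m(\mathcal A)=|\mathcal A|/Q$. We write $\|\cdot\|_{\mathcal S}$ and $\|\cdot\|_1$ for the Hilbert–Schmidt and trace norms, $\Phi$ and $\phi$ for the standard normal distribution function and density, and
$$G(z)=2\{1-\Phi(z)\},\qquad z(r)=G^{-1}(\alpha r),\qquad L=\log(1/\alpha),\qquad \ell=\log L .$$

## 2 Test under arbitrary cross-covariances

### 2.1 Testing a cross-covariance function

We use the p-values of Fang et al. (2024). Let $\widehat\Sigma_{jk}$ be the sample cross-covariance and $\widetilde X_{ij}$ the centred curves. Put
$$\hat\xi_{ie}=\widetilde X_{ij}\otimes\widetilde X_{ik}-\widehat\Sigma_{jk},\qquad \widehat\Gamma_e=n^{-1}\sum_{i=1}^n\hat\xi_{ie}\otimes\hat\xi_{ie}.$$
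The p-value $P_e$ is the upper tail probability at $T_e=n\|\widehat\Sigma_{jk}\|_{\mathcal S}^2$ of a sum of independent $\chi_1^2$ variables weighted by the eigenvalues of $\widehat\Gamma_e$. For scalars this is the two-sided test based on the studentized sample covariance.

**Condition 1.** The curves are jointly Gaussian. For fixed $M\ge1$ and $\eta>1$, the eigenvalues of each $\Sigma_{jj}$ satisfy $\omega_{j1}>0$ and $\omega_{jm}\le M\omega_{j1}m^{-\eta}$ for $m\ge1$.

**Condition 2.** $p=p_n\to\infty$ and $p\lesssim n^\kappa$ for some $\kappa>0$.

Neither condition involves the cross-covariances. The p-values are invariant to shifting and rescaling each curve, so we take $\mathbb EX_j=0$ and $\omega_{j1}=1$.

### 2.2 Multiple testing of cross-covariance functions

Let $R(t)=\mathfrak m\{e:P_e\le t\}$ and $V(t)=\mathfrak m\{e\in\mathcal H_0:P_e\le t\}$. For $\alpha\le1/2$ and large $Q$, the procedure of Fang et al. (2024) takes the following form.

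**Algorithm 1.**

1. Compute the BH threshold $\hat t=\max\{t:t\le\alpha R(t)\}$.
2. If $\hat t\ge t_Q:=1-\Phi\{(2\log Q-2\log\log Q)^{1/2}\}$, reject the pairs with $P_e\le\hat t$.
3. Otherwise reject the pairs with $P_e\le1-\Phi\{(2\log Q)^{1/2}\}$.

Step 3 is the safeguard of Liu (2013). Since $Qt_Q\asymp(\log Q)^{1/2}$, it acts only when BH makes very few rejections.

For $1\le d\le\infty$, let $\mathcal P_{n,d}$ be the set of laws of $p_n$ curves that satisfy Condition 1 and have $\mathrm{rank}(\Sigma_{jj})\le d$ for all $j$. The case $d=1$ amounts to scalar Gaussian variables with an arbitrary correlation matrix. Our object is
$$\mathsf F_d(\alpha)=\limsup_{n\to\infty}\ \sup_{\mathcal P_{n,d}}\ \mathrm{FDR}(\text{Algorithm 1 at level }\alpha).$$

Call a pair *strong* if $\|\Sigma_{jk}\|_{\mathcal S}>n^{-1/4}$, and *weak* otherwise. Let $\delta_n$ be the mass of the strong pairs. Strong pairs create the dependence among the tests, but they are also discovered. This gives a first bound.

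**Proposition 1.** *Suppose that Conditions 1 and 2 hold, $\alpha\le1/2$ and $\delta_n\to\delta$.*

*(i) For every $\epsilon\in(0,1]$, $\ \limsup\mathrm{FDR}\le\alpha(1+\epsilon)[1+\{2\delta/(\alpha\epsilon)\}^{1/2}]$.*

*(ii) If $\delta>\alpha/2$, then $\limsup\mathrm{FDR}\le\alpha\min\{1+\log(1/\delta),\ 5+\log(2\delta/\alpha)\}$.*

By part (i), asymptotic inflation requires a positive fraction of strong pairs. In that regime the false discovery proportion (FDP) need not concentrate, so the usual law-of-large-numbers argument is unavailable.

## 3 Applications

### 3.1 Correlation networks

**Theorem 1.** *There are absolute constants $c,C,\alpha_0>0$ such that, under Condition 2 and for all $\alpha\le\alpha_0$,*
$$1+\frac{c}{\sqrt{\log(1/\alpha)}}\ \le\ \frac{\mathsf F_1(\alpha)}{\alpha}\ \le\ 1+\frac{C\{\log\log(1/\alpha)\}^3}{\sqrt{\log(1/\alpha)}}.$$
*In particular, $\mathsf F_1(\alpha)/\alpha$ is bounded on $(0,1/2]$.*

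**Remark 1.** Inflation occurs when a more extreme null statistic reduces the number of discoveries. At small levels, the only tests that can respond reliably to such a change are near copies of the null statistic that move against it, and these are non-null. Mantel's theorem shows that, up to a vanishing mass, no test has more near copies than there are strong pairs. As a result, each such test adds less to the FDR than it saves by not being null.

### 3.2 Functional covariance model

**Theorem 2.** *Suppose that Condition 2 holds and $2\le d\le\infty$.*

*(i) For all $\alpha\le1/2$, $\ \mathsf F_d(\alpha)\le\alpha\{\frac12\log(1/\alpha)+4\}$.*

*(ii) There are absolute constants $C,\alpha_0>0$ such that, for all $\alpha\le\alpha_0$,*
$$\mathsf F_d(\alpha)\ge\alpha\{\tfrac12\log(1/\alpha)-C\log\log(1/\alpha)\}.$$

**Remark 2.** A cross-covariance between low-variance components adds a nearly constant amount to $T_e$. A suitable mixture of such edges has limiting p-values that are exactly uniform on a short interval. The function $R(t)$ can then run along the BH line $t/\alpha$ over many orders of magnitude. Scalar alternatives cannot do this in the relevant range of $t$; see (S.7).

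**Remark 3.** Both lower bounds also hold for BH without Step 3, since a positive fraction of pairs is rejected in our examples. The upper bounds use only $Qt_Q\to\infty$. They therefore hold for unmodified BH along any sequence of laws under which its number of rejections diverges in probability.

## 4 Discussion

Theorem 2 gives an asymptotic correction that is free of $p$ and of the cross-covariances: run Algorithm 1 at a level $\alpha'$ with $\alpha'\{4+\frac12\log(1/\alpha')\}=\alpha$. For curves, no fixed rescaling of the level does better to first order as $\alpha\to0$. For scalars, no correction is needed to first order.

Our proofs give a very small $\alpha_0$, and they do not decide whether $\mathsf F_d(0.05)>0.05$. Gaussianity is what links the dependence among the tests to the network. Without it, fourth cumulants can couple the tests even when the network is empty.

---

# Supplementary material

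## A Proofs of main theoretical results

We let $n\to\infty$ with $\alpha$ fixed, and $o(1)$ refers to this limit. From Section A.2 on, $\alpha$ is below a small absolute constant, and $c$, $C$ and $O(\cdot)$ involve absolute constants. For the upper bounds it suffices to treat an arbitrary sequence of laws and pass to subsequences, so we assume $\delta_n\to\delta$.

Let $\{\mathbf W_e\}$ be centred and jointly Gaussian with the same covariances as $\{X_j\otimes X_k\}$. Define
$$S_e(x)=\mathbb P(\|\mathbf W_e\|_{\mathcal S}^2\ge x),\qquad P_e^*=S_e(\|\sqrt n\,\Sigma_{jk}+\mathbf W_e\|_{\mathcal S}^2).$$
Null $P_e^*$ are uniform. Let $R^*$ and $V^*$ be the corresponding counting functions.

For $e=\{j,k\}$, let $N_e$ consist of the pairs $\{l,m\}$ such that $l$ equals or is strongly joined to $j$, and $m$ equals or is strongly joined to $k$. By Isserlis' formula, $\mathrm{Cov}(\mathbf W_e,\mathbf W_f)$ is the sum of $\Sigma_{jl}\otimes\Sigma_{km}$ and a transposed copy of $\Sigma_{jm}\otimes\Sigma_{kl}$. If $f\notin N_e$, each product has a weak factor, so
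$$\|\mathrm{Cov}(\mathbf W_e,\mathbf W_f)\|_{\mathcal S}\lesssim n^{-1/4}.\tag{S.1}$$
If $d_j$ is the strong degree of $j$, then $|N_e|\le(d_j+1)(d_k+1)$ and $\sum_jd_j=2\delta_nQ$. Hence
$$Q^{-1}\sum_e\mathfrak m(N_e)\le v_n:=2\delta_n^2+4\delta_n/p+1/Q.\tag{S.2}$$

All lemmas are proved in Section B.

**Lemma A1.** *Assume Conditions 1 and 2, and fix an integer $q$ and $A>0$. For some $c>0$, the following hold uniformly over laws and pairs.*

*(i) The p-values of any $q$ pairs can be coupled with their starred versions so that, with probability $1-O(n^{-A})$, each satisfies $|P_e-P_e^*|\le n^{-c}P_e^*+n^{-A}$.*

*(ii) If $e,f\in\mathcal H_0$ and $f\notin N_e$, the same holds with two independent uniform variables in place of $P_e^*$ and $P_f^*$.*

*(iii) Along a subsequence, $(R,V)$ and $(R^*,V^*)$ can be coupled so that their Lévy distances tend to zero in probability.*

### A.1 Proofs of Proposition 1 and Theorem 2(i)

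By Lemma A1(i) and Gaussian tail bounds, all strong pairs have $P_e\le\alpha/Q$ with probability tending to one, and then $\hat t\ge\alpha\delta_n$. Step 3 of the algorithm makes a false rejection with probability $o(1)$, because its threshold is $o(1/Q)$. In Step 2, $\mathrm{FDP}=\alpha V(\hat t)/\hat t$.

Lemma A1 and (S.2) give, uniformly in $t\ge1/Q$,
$$\mathbb EV(t)\le\{1+o(1)\}t,\qquad \mathrm{Var}\,V(t)\le\{1+o(1)\}v_nt+O(n^{-c})t^2 .$$
For $t_0\ge1/Q$, use the grid $t_i=(1+\epsilon)^it_0$. It has $O(\log n)$ points below one, and $\sum_{i\ge1}t_i^{-1}=(\epsilon t_0)^{-1}$. Bounding the largest deviation by the root of the sum of squared deviations gives
$$\mathbb E\sup_{t_0\le t\le1/2}\frac{V(t)}t\le\{1+o(1)\}(1+\epsilon)\Big\{1+\Big(\frac{v_n}{\epsilon t_0}\Big)^{1/2}\Big\}.\tag{S.3}$$
Taking $t_0=\alpha\delta_n\vee t_Q$ proves Proposition 1(i).

On the event $\alpha\delta_n\le\hat t\le t_0$,
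$$\frac{V(\hat t)}{\hat t}\le\frac1Q\sum_{e\in\mathcal H_0}\frac{I(P_e\le t_0)}{P_e\vee\alpha\delta_n}.$$
The right side has expectation at most $1+\log\{t_0/(\alpha\delta)\}+o(1)$. The choice $t_0=\alpha$ gives the first bound in Proposition 1(ii). The choice $t_0=2\delta^2$ gives the second, on using (S.3) with $\epsilon=1$ for the event $\hat t>t_0$.

For Theorem 2(i), use Proposition 1(i) with $\epsilon=1$ if $\delta\le\alpha/2$. Otherwise average the two bounds in Proposition 1(ii), which gives $\alpha\{3+(L+\log2)/2\}$. $\square$

### A.2 Proof of the upper bound in Theorem 1

**Lemma A2.** *Let $Z_f=\theta_f+W_f$, where the $W_f$ are jointly Gaussian and standard, with correlations satisfying $Q^{-2}\sum_{f,g}|\rho_{fg}|\le3\delta^2$. For a set $\mathcal A$ of pairs, let $Y(z)=\mathfrak m\{f\in\mathcal A:|Z_f|\ge z\}$.*

*(i) $\mathbb P\{|Y(z)-\mathbb EY(z)|\ge x\delta\}\le2e^{-2x^2/3}$.*

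*(ii) If $\mathbb P(|Z_f|\ge z_*)\le a$ for all $f\in\mathcal A$, then for any integer $N\ge2$ we have $\sup_{z\ge z_*}|Y(z)-\mathbb EY(z)|\le N^{-1}+U$, where $\mathbb EU^2\le Ca\delta^2\log^2N$.*

If $\delta\le\alpha^2$, Proposition 1(i) with $\epsilon=\alpha^{1/3}$ suffices. Assume from now on that $\delta>\alpha^2$.

**Step 1: near copies.** Let $\mathcal W$ be the set of weak pairs, and intersect all sets of pairs below with $\mathcal W$. As $d=1$, we have $P_f^*=G(|Z_f|)$ with $Z_f=\theta_f+W_f$, where $\theta_f=0$ exactly for the nulls. In terms of the correlations $\sigma_{jl}$ of the data,
$$\rho_{ef}=\frac{\sigma_{jl}\sigma_{km}+\sigma_{jm}\sigma_{kl}}{\{(1+\sigma_{jk}^2)(1+\sigma_{lm}^2)\}^{1/2}}.$$
By (S.1) and (S.2), Lemma A2 applies for large $n$. Also $D_e=\{f:|\rho_{ef}|\ge0.9\}$ is contained in $N_e$. We claim that
$$\max_{e\in\mathcal W}\mathfrak m(D_e)\le\delta+o(1).\tag{S.4}$$

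Put $a_l^2=\sigma_{jl}^2+\sigma_{kl}^2$, which is at most $1+o(1)$ because $e$ is weak. Since $|\rho_{ef}|\le a_la_m$, both endpoints of any $f\in D_e$ lie in $T=\{l:a_l^2\ge0.8\}$.

Three pairwise weak nodes have a correlation matrix of norm $1+o(1)$. By Bessel's inequality, their values of $a_l^2$ sum to at most $2+o(1)$. The weak pairs in $T$ therefore form a triangle-free graph. By Mantel's theorem there are at most $|T|^2/4$ of them, so $T$ contains at least $|T|^2/4-|T|/2$ strong pairs. This proves (S.4).

**Step 2: reduction to an integral.** Put $\tau=\alpha^3$ and $u_e=P_e^*/\alpha$, and define
$$H(r)=\delta+\mathfrak m\{f\in\mathcal W:|Z_f|\ge z(r)\},\qquad r^\pm=\max\{r:H(r)\pm\tau\ge r\}.$$
Then $\delta/2\le r^-\le r^+\le2$.

By Lemma A1(iii), there is $\epsilon_n\to0$ such that, with probability tending to one, $R(\alpha\,\cdot)$ and $V(\alpha\,\cdot)$ are within Lévy distance $\epsilon_n$ of $H$ and $V^*(\alpha\,\cdot)$. On this event $\hat r=\hat t/\alpha$ satisfies $r^-\le\hat r$ and $\hat r+\epsilon_n\le r^+$. Moreover $\mathrm{FDP}\le[V^*\{\alpha(\hat r+\epsilon_n)\}+\epsilon_n]/\hat r$. Hence
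$$\mathrm{FDR}\le\frac1Q\sum_{e\in\mathcal H_0}\mathbb E\,\frac{I(u_e\le r^+)}{u_e\vee r^-}+o(1).$$

Fix a null $e$ and a sign $s$. The array
$$Z_f(u)=Z_f+\rho_{ef}\{sz(u)-W_e\}$$
has the conditional law of $Z$ given $W_e=sz(u)$. Compute $H_u$ and $r^\pm(u)$ from it. Since $u_e$ has density $\alpha$,
$$\mathrm{FDR}\le\frac{\alpha}{2Q}\sum_{e\in\mathcal H_0}\sum_{s=\pm1}\mathbb EI_{e,s}+o(1),\qquad I_{e,s}=\int_0^2\frac{I\{u\le r^+(u)\}}{u\vee r^-(u)}\,du .\tag{S.5}$$
Always $I_{e,s}\le1+\log(4/\delta)\le3L$. By (S.2), the pairs with $\mathfrak m(N_e)>L^2\delta$ contribute $O(\alpha/L)$ to (S.5). We may thus assume $\mathfrak m(N_e)\le L^2\delta$. Events of probability $O(L^{-2})+o(1)$ can be discarded at the same cost, and we call them *negligible*.

**Step 3: locating the threshold.** For $r\in[\alpha^3,\alpha^{-1/2}]$ we have $0.9\sqrt L\le z(r)\le3\sqrt L$. Let $F_\theta(z)=\mathbb P(|\theta+W|\ge z)$ with $W$ standard normal. The ratio $F_\theta/G$ is nondecreasing, by the monotone likelihood ratio property. For $z\ge1$,
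$$z\le-\frac{G'}G\le z+1,\qquad -\frac{F_\theta'}{F_\theta}\le(z-|\theta|)_++2,\qquad F_\theta(z)\le G(z)e^{|\theta|(z+1)}.\tag{S.6}$$
These follow because the normal hazard at $x$ is 1-Lipschitz and lies in $[x_+,x_++1]$. For the middle bound, the hazard of $F_\theta$ is an average of the normal hazards at $z-|\theta|$ and $z+|\theta|$, with weight at most $e^{-2z|\theta|}$ on the latter.

Let $h=\mathbb EH$, and let $r_0\in[\delta,2]$ solve $h(r_0)=r_0$. By (S.6), the pairs with $|\theta_f|\le\sqrt L/7$ contribute at most $\sqrt\alpha\,r$ to $h(r)$. For every other pair, the derivative of $\log F_{\theta_f}\{z(r)\}$ with respect to $\log r$ is at most $24/25$. Therefore, on $[\alpha^3,\alpha^{-1/2}]$,
$$\frac{h(r)}r\le\sqrt\alpha+\Big(\frac{r_0}r\Big)^{1/25}\ \ (r\ge r_0),\qquad \frac{h(r)}r\ge\frac12\Big(\frac{r_0}r\Big)^{1/25}\ \ (r\le r_0).\tag{S.7}$$

By (S.1), outside a negligible event, $Z_f(u)-Z_f=o(1)$ uniformly over $f\notin N_e$ and $u\in[\alpha^3,\alpha^{-1/2}]$. For $u$ and $r$ in this range it follows that
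$$H(r/2)-L^2\delta\le H_u(r)\le H(2r)+L^2\delta .$$
We deduce that, outside a negligible event and for all such $u$,
$$r_0L^{-4}/2\le r^-(u)\le r^+(u)\le r_0L^{60}.\tag{S.8}$$

For the upper bound, consider the points $r_i=2^ir_0L^{60}\le2$, $i\ge0$. Markov's inequality and (S.7) give $\sum_i\mathbb P\{H(4r_i)\ge r_i/2\}=O(L^{-2})$. Off these events, $H_u(r)+\tau<r$ on each $[r_i,2r_i]$.

The lower bound is immediate if $r_0\le L^4\delta$. Otherwise take $r=r_0/L\ge L^3\delta$. Then $h(r/2)\ge3r$ by (S.7), so Lemma A2(i) gives $H(r/2)\ge2r$ outside a negligible event. This implies $H_u(r)-\tau\ge r$.

By (S.8), $I_{e,s}\le C\ell$, and the range $u\le r_0L^{-6}$ contributes $O(L^{-2})$ to $I_{e,s}$.

**Step 4: the count near the threshold.** Let $\mathcal R=[r_0L^{-7},r_0L^{60}]$ and $z_0=z(r_0)$. On $\mathcal R$, (S.6) gives
$$|z(r)-z_0|\le C\ell/\sqrt L,\qquad -\frac{dz}{d\log r}=\frac{1+O(L^{-1/2})}{z_0}.\tag{S.9}$$
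Say that $f$ is *counted* at $(u,r)\in\mathcal R^2$ if $|Z_f(u)|\ge z(r)$. We split $\mathcal W$ into four groups.

*(a) $f\notin N_e$ and $|\theta_f|\le z_0-5\sqrt\ell$.* These pairs satisfy $F_{\theta_f}(z_0-1)\le L^{-8}$. Put $g(r)=Q^{-1}\sum_fF_{\theta_f}\{z(r)\}$, summing over this group. Then $g(\lambda r)\ge\lambda g(r)$ for $\lambda\le1$. Apply Lemma A2(ii) with $N=\lceil\alpha^{-3}\rceil$. Outside a negligible event, the counted mass of the group is within $2\delta/L$ of $g(r)$ throughout $\mathcal R^2$.

*(b) $f\notin N_e$ and $|\theta_f|>z_0-5\sqrt\ell$.* Such a pair is counted exactly when $|Z_f|\ge z_0$, unless $|Z_f|$ lies within $C\ell/\sqrt L$ of $z_0$. Let $b$ be the expected mass of the pairs in this group with $|Z_f|\ge z_0$. Their hazards near $z_0$ are $O(\sqrt\ell)$ by (S.6). The exceptions thus have expected mass at most $Cb\,\ell^{3/2}/\sqrt L$.

*(c) $f\in N_e\setminus D_e$.* Such a pair is counted exactly when $|Z_f(r_0)|\ge z_0$, unless $|Z_f(r_0)|$ lies within $C\ell/\sqrt L$ of $z_0$. The variance of $Z_f(r_0)$ is at least $0.19$, so the exceptions have expected mass at most $C\mathfrak m(N_e)\ell/\sqrt L$.

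*(d) $f\in D_e$.* Let $D(u,r)$ be the counted mass of this group, and put
$$m_{e,s}=\mathfrak m\{f\in D_e:s\rho_{ef}\theta_f<0\}.$$
For the remaining $f\in D_e$,
$$\mathrm{sign}(s\rho_{ef})Z_f(u)=|\theta_f|+|\rho_{ef}|z(u)\pm(W_f-\rho_{ef}W_e).$$
This is positive on $\mathcal R$, apart from exceptions of expected mass at most $2\alpha\delta$. When it is positive, $|Z_f(u)|$ increases in $z(u)$ with slope at least $0.9$.

Let $B$ be $\delta$ plus the mass of the pairs in (b) with $|Z_f|\ge z_0$ and of those in (c) with $|Z_f(r_0)|\ge z_0$. Let $\Delta$ be $\tau+2\delta/L$ plus the mass of all exceptions. Then
$$|H_u(r)\pm\tau-B-g(r)-D(u,r)|\le\Delta\quad\text{on }\mathcal R^2.\tag{S.10}$$
By Lemma A2(i), $b\le B+2\delta\sqrt\ell\le3\sqrt\ell\,B$ outside a negligible event. Let $\mathcal E$ be the complement of all the negligible events so far. Since $B\ge\delta$,
$$\mathbb E(\Delta/B;\mathcal E)\le C\{\ell^2+\ell\,\mathfrak m(N_e)/\delta\}/\sqrt L .\tag{S.11}$$

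**Step 5: bounding the integral.** Work on $\mathcal E\cap\{\Delta\le B/6\}$ and put
$$\lambda=\frac{B-3\Delta}{B+m_{e,s}}.$$
By (S.4), $1/5\le\lambda<1$. Take any $u_1\ge r_0L^{-6}$ with $u_1\le r_1:=r^+(u_1)$; if there is none, $I_{e,s}=O(L^{-2})$. By (S.8), the points $u_1$, $r_1$ and $\lambda r_1$ lie in $\mathcal R$.

Let $u\in\mathcal R$ satisfy $u\le\lambda^{3/2}u_1$. By (S.9), $z(\lambda r_1)-z(r_1)\le0.9\{z(u)-z(u_1)\}$. So (d) gives
$$D(u,\lambda r_1)\ge\{D(u_1,r_1)-m_{e,s}-\Delta\}_+\ge\lambda\{D(u_1,r_1)-m_{e,s}\}-\Delta .$$
Applying (S.10) at $(u,\lambda r_1)$ and then at $(u_1,r_1)$,
$$\begin{aligned}H_u(\lambda r_1)-\tau&\ge B+\lambda\{g(r_1)+D(u_1,r_1)-m_{e,s}\}-2\Delta\\&\ge\lambda r_1+B-3\Delta-\lambda(B+m_{e,s})=\lambda r_1 .\end{aligned}$$
Thus $r^-(u)\ge\lambda u_1$. For $\lambda^{3/2}u_1<u\le u_1$, bound the integrand by $1/u$. The integral over $[r_0L^{-6},u_1]$ is then at most
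$$\lambda^{1/2}+\tfrac32\log(1/\lambda)\le1+\tfrac32m_{e,s}/\delta+9\Delta/B .$$
Let $u_1$ increase to its supremum, and use $I_{e,s}\le C\ell$ when $\Delta>B/6$. On $\mathcal E$ we obtain
$$I_{e,s}\le1+\tfrac32m_{e,s}/\delta+C\ell\Delta/B+CL^{-2}.\tag{S.12}$$

**Step 6: summing over the nulls.** Let $\pi_0$ and $\pi_1$ be the masses of the null and of the weak non-null pairs. A pair $f\in D_e$ enters $m_{e,s}$ only if it is non-null, and then for just one sign. By (S.4) and the symmetry of $\rho_{ef}$,
$$\frac1Q\sum_{e\in\mathcal H_0}\sum_sm_{e,s}\le\frac1Q\sum_{f\in\mathcal W\setminus\mathcal H_0}\mathfrak m(D_f)\le\pi_1\delta+o(1).$$
Together with (S.2), (S.5), (S.11) and (S.12), this gives
$$\mathrm{FDR}\le\alpha\big(\pi_0+\tfrac34\pi_1+C\ell^3/\sqrt L\big)+o(1).$$
Since $\pi_0+\pi_1\le1$, the bound follows. $\square$

### A.3 Proof of the lower bound in Theorem 1

A *block model* has finitely many blocks of nodes, with proportions $q_a$ satisfying $\sum_aq_a\le1$. The remaining nodes are *free*. Pairs not inside a block carry marks $(\theta,\vartheta)\in\mathbb R^2$, and the mark $(0,0)$ means null. The marks between blocks $a<a'$ follow a compactly supported measure $\nu_{aa'}$ of mass $2q_aq_{a'}$. The pairs with a free endpoint follow a compactly supported measure $\nu_{\rm fr}$ of the remaining mass. With independent standard normal $W_{aa'}$ and $W$, put
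$$H(r)=\sum_aq_a^2+\sum_{a<a'}\nu_{aa'}\{(\theta+W_{aa'})^2+\vartheta^2\ge z(r)^2\}+\int\mathbb P\{(\theta+W)^2+\vartheta^2\ge z(r)^2\}\,d\nu_{\rm fr}.$$
Let $\underline r=\sup\{r:H(r)>r\}$ and $\bar r=\max\{r:H(r)\ge r\}$.

**Lemma A3.** *Under Condition 2, every block model gives a sequence of laws in $\mathcal P_{n,2}$ with*
$$\limsup\mathrm{FDR}\ge\alpha\sum_{a<a'}\nu_{aa'}\{(0,0)\}\ \frac12\sum_{s=\pm1}\mathbb E\int_0^1\frac{I(u<\underline r)}{\bar r}\bigg|_{W_{aa'}=sz(u)}du .\tag{S.13}$$
*If all marks have $\vartheta=0$, the laws can be taken in $\mathcal P_{n,1}$.*

**The model.** Take $\vartheta=0$ and no free nodes. Use two *special* blocks of proportion $1/L$ each, and split the remaining nodes into $K=\lceil L^3\rceil$ equal *ordinary* blocks. Each pair of ordinary blocks has mass $\omega\asymp L^{-6}$. With $\zeta=L^{-3}$, put
$$b=\sum_aq_a^2+\binom K2\zeta\omega+(1-\tfrac32\zeta)\omega=2L^{-2}\{1+O(1/L)\}.$$
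In each ordinary block pair, give mass $\zeta\omega$ the mark $\theta=-z(0.5b)-z(1.5b)$. Call these pairs *companions*.

Let $z_1=z(1.6b)$ and $x(v)=G(z_1+v)/\alpha$. Define $v_1$ by $x(v_1)=1.5b$, so that $v_1\asymp L^{-1/2}$. In the special block pair, give mass $b/2$ the mark $z_1$. Give a further mass $0.1b$ negative marks $-\theta'$, where $\theta'\in[z_1,z_1+2v_1]$ and
$$\text{mass}\{\theta'\ge z_1+2v\}=x(v)-1.5b,\qquad0\le v\le v_1.$$
All other marks are zero.

**The count.** Fix an ordinary block pair and set its variable to $sz(u)$. With probability $1-O(L^{-4})$, all other variables are at most $z_1/4$ in absolute value. Work on this event, and let $v$ be the variable of the special pair. For $0.95b\le r\le1$,
$$H(r)=b+\Psi_v(r)+\tfrac b2I\{r\ge x(v)\}+\varepsilon(r),\qquad\Psi_v(r)=\text{mass}\{\theta'\ge z(r)+v\},$$
where $|\varepsilon(r)|\le2\omega$. By the choice of $b$, $\varepsilon(r)=\zeta\omega/2$ if both the nulls and the companions of the fixed pair are counted at $r$. If its companions are not counted, then $\varepsilon(r)\le-\zeta\omega/2$.

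On this range $\Psi_v$ is continuous, with slope at most $\phi(z_1)/[2\phi\{z(0.95b)\}]\le0.9$. Hence $r-\Psi_v(r)$ increases with slope at least $0.1$. It equals $b$ at some $r'\in[b,1.1b]$ and equals $1.5b$ at some $r''\in[1.5b,1.6b]$. Neither point depends on $u$.

**Noncritical $v$.** If $x(v)<1.5b-20\omega$, both $\underline r$ and $\bar r$ are within $20\omega$ of $r''$. If $x(v)>1.6b+20\omega$, both are within $20\omega$ of $r'$. In either case the integral in (S.13) is at least $1-O(L^{-4})$. The other values of $v$ outside $[0,v_1]$ have probability $O(L^{-4})$.

**Critical $v$.** For $v\in[0,v_1]$, the construction gives $r''=x(v)$, so $\bar r\le x(v)+20\omega$. Also $r'=b$, because $x(2v_1)>b$. Whenever $u\le x(v)$ and the companions are counted at $x(v)$, we have $H\{x(v)\}>x(v)$ and hence $u<\underline r$.

For $s=-1$ this holds for all $u\le x(v)$, so the integral is at least $1-O(L^{-4})$.

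For $s=1$ it holds for $0.5b\le u\le x(v)$. Now take $0.01b\le u\le0.46b$. Since $0.46\times1.61<0.5\times1.5$, (S.6) shows that the companions are not counted at any $r\le1.61b$. Then $H(r)<r$ for all $r\ge x(v)$, so $\bar r\le b+20\omega$, while $\underline r\ge0.95b>u$. The integral is therefore at least
$$0.45+(1-0.5/1.5)-O(L^{-4})\ge1.1 .$$

The critical values of $v$ have probability at least $cL^{-1/2}$, and the nulls in ordinary block pairs have mass $1-O(1/L)$. Thus (S.13) gives $\mathsf F_1(\alpha)\ge\alpha\{1+cL^{-1/2}-O(1/L)\}$. $\square$

### A.4 Proof of Theorem 2(ii)

Put $K=\lfloor(\alpha L)^{-1/2}\rfloor$, $r_1=L/K$, $r_2=1/L$ and $z_i=z(r_i)$. As $\alpha\to0$, $z_1^2\sim3L$ and $z_2^2\sim2L$, so $z_2<z_1<2z_2$. For a finite measure $\nu$ on $[z_2^2,\infty)$, define
$$F_\nu(r)=\int\mathbb P\{W^2+y\ge z(r)^2\}\,\nu(dy).$$
For $r\ge r_2$ this equals the total mass $|\nu|$.

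**Lemma A4.** *Let $\Upsilon$ be smooth on $[r_1,r_2]$. For all sufficiently small $\gamma>0$, all $a\in[1/2,1]$ and all $b\in[0,2/K]$, there is a positive measure $\nu$ on $[z_2^2,z_1^2]$ with $F_\nu(r)=ar-b+\gamma\Upsilon(r)$ on $[r_1,r_2]$.*

**The model.** Let a proportion $1/L$ of the nodes be free, and split the rest into $K$ equal blocks. Put $\epsilon=L^{-2}$ and choose $\Lambda$ with $e^{\Lambda\epsilon}>K^2+2$. The constant $\gamma>0$ is chosen last, as small as needed.

In each block pair, place companions with marks $(\theta',0)$ and $(-\theta',0)$, where $\theta'\in[2z_2,2z_1]$. For each of the two signs, the mass with $\theta'<x$ is
$$\mu(x)=\gamma(e^{\Lambda x}-e^{2\Lambda z_2})_+,\qquad x\le2z_1 .$$
The other pairs between blocks are null. Let $b$ be the sum of $\sum_aq_a^2$, the total companion mass and the null mass of one block pair. Then $b\le2/K$.

The pairs with a free endpoint have mass $m_{\rm fr}=2/L-1/L^2$. Apply Lemma A4 with $\Upsilon(r)=e^{\Lambda\{2z(r)+\epsilon\}}$. Give these pairs marks $(0,\sqrt y)$ according to $\nu$, and leave the rest of them null. Choose $a$ to solve
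$$a+\alpha(m_{\rm fr}-|\nu|)=1,\qquad|\nu|=ar_2-b+\gamma\Upsilon(r_2).$$
This linear equation has a solution $a\in[1/2,1]$, and $|\nu|\le m_{\rm fr}$. The free pairs then contribute exactly $r-b+\gamma\Upsilon(r)$ to $H(r)$ on $[r_1,r_2]$. Beyond $r_2$ their contribution has slope at most $\alpha$.

**The count.** Fix a block pair and set its variable to $sw$, where $w=z(u)\in[z_2+2\epsilon,z_1]$. With probability at least $1-K^2\alpha\ge1-1/L$, every other block variable $W'$ satisfies $|W'|<z(1)$. On this event no other block nulls are counted at any $r\le1$. For $u\le r\le r_2$ and $z=z(r)$,
$$H(r)-r=\gamma e^{\Lambda(2z+\epsilon)}-\mu(z+w)-\sum_{W'}\mu(z+|W'|).$$

At $r=u$, the right side is at least $\gamma e^{2\Lambda w}(e^{\Lambda\epsilon}-1-K^2)>0$. Hence $u<\underline r$.

For $z_2\le z\le w-2\epsilon$, drop the last sum. What remains is at most $\gamma e^{\Lambda(2z+\epsilon)}(2-e^{\Lambda\epsilon})<0$. On $[r_2,1]$, the function $H(r)-r$ with that sum dropped is decreasing when $\gamma$ is small, so it stays negative. Hence, by (S.6),
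$$\bar r\le G(w-2\epsilon)/\alpha\le u(1+C/L).$$

For each sign, the expectation in (S.13) is therefore at least
$$(1-C/L)\{\log(r_2/r_1)-1\}\ge L/2-C\ell .$$
The nulls between blocks have mass $1-O(1/L)$, so $\mathsf F_2(\alpha)\ge\alpha(L/2-C\ell)$. Finally, $\mathsf F_d\ge\mathsf F_2$ for $d\ge2$. $\square$

## B Additional technical proofs

### B.1 Proof of Lemma A1

Here constants may depend on $M,\eta,\kappa,q$ and $A$. Call a random quantity *small* if, for some $c>0$, it is at most $n^{-c}$ outside an event of probability $O(n^{-A})$. By Markov's inequality, it suffices that all its $L^{a}$ norms are $O(n^{-2c})$.

**Truncation.** Let $\xi_e=X_j\otimes X_k-\Sigma_{jk}$ and $\Gamma_e=\mathrm{Cov}(\xi_e)$. The trace of $\Gamma_e$ is bounded. Its top eigenvalue is at least one, as the product of the two leading scores shows. Let $D=\lfloor n^{1/20}\rfloor$, and let $\Pi_e$ project onto the products of the first $D$ eigenfunctions of $\Sigma_{jj}$ and $\Sigma_{kk}$. Then $\mathrm{tr}\{(I-\Pi_e)\Gamma_e\}\lesssim D^{1-\eta}$.

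All moments of a Gaussian polynomial of fixed degree are equivalent. Hence $(I-\Pi_e)\mathbf W_e$ and $(I-\Pi_e)n^{-1/2}\sum_i\xi_{ie}$ are small. So is the difference between $\sqrt n(\widehat\Sigma_{jk}-\Sigma_{jk})$ and $n^{-1/2}\sum_i\xi_{ie}$.

**Coupling.** We use Theorem 1.1 of Zaitsev (1987), in the coupling form given by Strassen's theorem. Suppose that independent centred vectors $Y_i\in\mathbb R^N$ satisfy
$$|\mathbb E\langle Y_i,x\rangle^2\langle Y_i,y\rangle^{m-2}|\le\tfrac12m!\,(\beta\|y\|)^{m-2}\,\mathbb E\langle Y_i,x\rangle^2$$
for all $x,y$ and $m\ge3$. Then their sum can be coupled with a centred Gaussian vector of the same covariance so that the distance exceeds $h$ with probability at most $CN^{5/2}\exp\{-h/(CN^{5/2}\beta)\}$.

Take $Y_i$ to be the $q$ stacked vectors $n^{-1/2}\Pi_e\xi_{ie}$, so that $N\le qD^2$. The Cauchy–Schwarz inequality and hypercontractivity give the condition with $\beta=Cn^{-1/2}$. With $h=n^{-1/5}$, we obtain a coupling under which $\sqrt n(\widehat\Sigma_{jk}-\Sigma_{jk})-\mathbf W_e$ is small for all $q$ pairs.

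**Calibration.** For a positive operator $\Gamma$ and a projection $\Pi$,
$$\|\Gamma-\Pi\Gamma\Pi\|_1\le2[\mathrm{tr}\,\Gamma\cdot\mathrm{tr}\{(I-\Pi)\Gamma\}]^{1/2}.$$
Also $\|\Pi_e(\widehat\Gamma_e-\Gamma_e)\Pi_e\|_1\le D\|\widehat\Gamma_e-\Gamma_e\|_{\mathcal S}$, which is $O(Dn^{-1/2})$ in every $L^a$. Thus $\|\widehat\Gamma_e-\Gamma_e\|_1$ is small, and so is the $\ell_1$ distance between the ordered eigenvalues. Built from the same $\chi_1^2$ variables, the estimated and true mixtures then differ by a small amount, conditionally on such data.

The $\chi_1^2$ hazard at $y$ is at most $C(1+y^{-1/2})$. Conditioning on all but the leading term of the mixture gives
$$S_e(x-h)\le(1+C\sqrt h)S_e(x)\qquad(x\in\mathbb R,\ 0<h\le1).$$
Moreover $S_e(x)\le n^{-A-1}$ for $x\ge C'\log n$. If $\|\sqrt n\Sigma_{jk}+\mathbf W_e\|_{\mathcal S}^2\le4C'\log n$, it differs from $T_e$ by a small amount, and the last display proves (i). Otherwise both p-values are at most $n^{-A}$.

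**Part (ii).** By (S.1), the covariance of $(\Pi_e\mathbf W_e,\Pi_f\mathbf W_f)$ is within $CDn^{-1/4}$ in trace norm of its block-diagonal part. The Powers–Størmer inequality $\|\Gamma^{1/2}-\Gamma'^{1/2}\|_{\mathcal S}^2\le\|\Gamma-\Gamma'\|_1$ then couples $(\mathbf W_e,\mathbf W_f)$, up to a small error, with an independent pair having the same marginals. The calibration argument applies unchanged.

**Part (iii).** Pairs of subprobability measures on $[0,1]$ form a compact metric space. By the Stone–Weierstrass theorem, laws on it are determined by the expectations of products of integrals of Lipschitz functions. For $(R,V)$, such an expectation is an average over $q$-tuples of pairs, so by (i) it differs from its starred version by $o(1)$. Along a subsequence both laws thus converge to the same limit, and Skorokhod's representation gives the coupling. $\square$

### B.2 Proof of Lemma A2

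Let $c_f=\sum_g|\rho_{fg}|$. By diagonal dominance, $(\rho_{fg})\preceq\mathrm{diag}(c_f)$. Under this condition, Theorem 1 of Chen, Dafnis and Paouris (2015) gives
$$\mathbb E\prod_f\varphi_f(W_f)\le\prod_f\{\mathbb E\varphi_f(W_f)^{c_f}\}^{1/c_f}$$
for nonnegative $\varphi_f$. With Hoeffding's lemma, this yields
$$\mathbb Ee^{t\{Y(z)-\mathbb EY(z)\}}\le\exp\Big(\frac{t^2\sum_fc_f}{8Q^2}\Big)\le e^{3t^2\delta^2/8},$$
which proves (i).

Gebelein's inequality bounds the correlation between any function of $W_f$ and any function of $W_g$ by $|\rho_{fg}|$. The mass of the $f\in\mathcal A$ with $|Z_f|$ in an interval $J$ therefore has variance at most $Q^{-2}\sum_{f\in\mathcal A}c_f\mathbb P(|Z_f|\in J)$. This bound is additive in $J$, with total at most $3a\delta^2$ on $[z_*,\infty)$.

Cut $[z_*,\infty)$ into $N$ intervals on each of which $\mathbb EY$ changes by at most $1/N$. At any cut point, $Y-\mathbb EY$ is a sum of dyadic increments, at most one from each of $O(\log N)$ generations. By the Cauchy–Schwarz inequality, its largest absolute value $U$ over the cut points has $\mathbb EU^2\le Ca\delta^2\log^2N$. Monotonicity between cut points gives (ii). $\square$

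### B.3 Proof of Lemma A3

Take $N=\lfloor n^{1/8}\wedge p^{1/2}\rfloor$ base nodes. Assign blocks and marks so that the proportions, the mark distributions and the null masses converge to those of the model. Use zero marks on the diagonal and within blocks. Treat each free base node as its own block, and let $J$ be the matrix indicating membership of a common block.

With $\iota=n^{-1/4}$ and orthonormal functions $\psi_1,\psi_2$, set $X_l=\xi_l\psi_1+\xi_l'\psi_2$. Here $\xi$ and $\xi'$ are independent Gaussian vectors with
$$\mathrm{Cov}(\xi)=(1-\iota)J+\iota I+n^{-1/2}(\theta_{lm}),\qquad\mathrm{Cov}(\xi')=\iota I+n^{-1/2}(\vartheta_{lm}).$$
Both matrices are positive definite for large $n$, since $Nn^{-1/2}=o(\iota)$. Omit $\xi'$ if all $\vartheta$ vanish. Copy each base curve $\lfloor p/N\rfloor$ or $\lceil p/N\rceil$ times to obtain $p$ curves. Condition 1 holds for large $n$.

For a pair joining different blocks, the $\psi_1\otimes\psi_1$ coordinate of $\mathbf W_e$ has variance $1+o(1)$, and the other coordinates have variance $o(1)$. Two leading coordinates have correlation $1-o(1)$ if they join the same two blocks, and $o(1)$ otherwise. Hence $P_e^*=G[\{(\theta+W_e)^2+\vartheta^2\}^{1/2}]+o_{\rm p}(1)$, where $W_e$ is the leading coordinate. The count over pairs with a free endpoint concentrates, by Chebyshev's inequality.

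By Lemma A1(iii) and Skorokhod's representation, along a subsequence $R(\alpha\,\cdot)$ converges to $H$ in Lévy distance almost surely, jointly with the null counts. Strict inequalities between $H(r)$ and $r$ persist under this convergence, so $\underline r\le\liminf\hat t/\alpha$ and $\limsup\hat t/\alpha\le\bar r$. As $\underline r>0$, Step 3 of the algorithm is eventually not used. Therefore
$$\liminf\mathrm{FDP}\ge\sum_{a<a'}\nu_{aa'}\{(0,0)\}\,\frac{I\{G(|W_{aa'}|)/\alpha<\underline r\}}{\bar r},$$
and Fatou's lemma gives (S.13). $\square$

### B.4 Proof of Lemma A4

Write $y_i=z_i^2$. If $\nu(dy)=\alpha^{-1}e^{-y/2}m(y)\,dy$ on $(y_2,\infty)$, its convolution with $\chi_1^2$ has density
$$\frac{e^{-x/2}}{\alpha\sqrt{2\pi}}\int_{y_2}^x\frac{m(y)}{\sqrt{x-y}}\,dy .$$
For $m_0(y)=\sqrt{y_2}/(\pi y\sqrt{y-y_2})$, the integral equals $x^{-1/2}$. The corresponding measure $\nu_0$ thus has $F_{\nu_0}(r)=r$ for $r\le r_2$. Restricting $\nu_0$ to $[y_2,y_1]$ gives $r-b_0$ on $[r_1,r_2]$, where
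$$b_0=\nu_0(y_1,\infty)\ge\frac{c\,e^{-y_1/2}}{\alpha L}\ge\frac{c\,r_1}{\sqrt L}>\frac5K .$$

The target function requires the integral to equal $ax^{-1/2}+\gamma k(x)$ on $(y_2,y_1)$, where $k(x)=x^{-1/2}\Upsilon'\{G(\sqrt x)/\alpha\}$ is smooth. Abel's inversion formula gives the solution
$$m(y)=am_0(y)+\frac\gamma\pi\bigg\{\frac{k(y_2)}{\sqrt{y-y_2}}+\int_{y_2}^y\frac{k'(x)}{\sqrt{y-x}}\,dx\bigg\},\qquad y_2<y\le y_1 .$$
The expression in braces is bounded by a multiple of $m_0(y)$ that does not depend on $\gamma$. So $m>0$ for small $\gamma$.

The resulting measure on $[y_2,y_1]$ has $F_\nu(r)=ar+\gamma\Upsilon(r)-b'$ on $[r_1,r_2]$, where $b'\to ab_0>2.5/K$ as $\gamma\to0$, uniformly in $a$. Adding an atom of mass $b'-b>0$ at $y_1$ completes the proof. $\square$
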